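\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}
\title{Volume-stationary lattices and irreducible symmetry\\ in a grid cells model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
B\'etermin's model of a grid cell module assigns to a lattice $L\subset\R^d$ the Fisher information of its translated theta function, integrated against a radial measure $\mu$ whose support is a ball $B_R$, the firing field. A lattice is volume-stationary if it is a critical point for a whole interval of scales. It has been asserted that these are the lattices all of whose layers are spherical $2$-designs, as is true for pair energies. We show that this criterion is false and we replace it. Assume that the firing fields do not overlap, and that $\mu$ has an analytic density (for instance, $\mu$ is uniform) or $R$ is transcendental. Then $L$ is volume-stationary if and only if its automorphism group acts irreducibly on $\R^d$. For a given lattice and uniform overlapping fields, the same equivalence holds outside a discrete set of radii. The design criterion already fails in dimension $17$. It also fails for eight Niemeier lattices and for a $48$-dimensional lattice whose layers are all $11$-designs.
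\end{abstract}

\tableofcontents

\section{Introduction and setting}
\subsection{The problem}

The positions at which a grid cell fires form, approximately, a triangular lattice \cite{Hafting}. Mathis, Stemmler and Herz \cite{Mathis} proposed to explain this by comparing the Fisher information carried by different lattices, and B\'etermin \cite{Bet} studied that comparison for Gaussian tuning curves.

Let $d\geq2$ and let $\mathcal L_d(1)$ be the space of lattices of covolume one in $\R^d$. For $\alpha>0$ and a compactly supported finite positive measure $\mu$, the functional of \cite{Bet} is
\begin{equation}
\F_\mu^\alpha(L)=\int\Big|\nabla_y\sqrt{\theta_{L+y}(\alpha)}\Big|^2d\mu(y),\qquad
\theta_{L+y}(\alpha)=\sum_{p\in L}e^{-\pi\alpha|p+y|^2}.
\end{equation}
In this paper $\mu$ is always radial, that is, $O(d)$-invariant. The main example is Lebesgue measure $\sigma_R$ on the closed ball $B_R$. If $\mu'$ is the image of $\mu$ under $y\mapsto cy$, then
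\begin{equation}\label{eq:scale}
\F_{\mu'}^\alpha(cL)=c^{-2}\F_\mu^{c^2\alpha}(L).
\end{equation}
Changing the scale of the module therefore amounts to changing $\alpha$. Since grids are observed at many scales, \cite{Bet} singles out the following lattices.

\begin{defi}[\textbf{Volume-stationary lattice}]
A lattice $L\in\mathcal L_d(1)$ is volume-stationary for $\mu$ if it is a critical point of $\F_\mu^\alpha$ in $\mathcal L_d(1)$ for every $\alpha$ in some nonempty open interval.
\end{defi}

We call $L$ \emph{irreducible} if $\Aut(L)=\{g\in O(d):gL=L\}$ preserves no subspace of $\R^d$ other than $0$ and $\R^d$, and \emph{reducible} otherwise. Irreducible lattices are volume-stationary by symmetry. Our question is whether there are any others.

\subsection{Earlier results on critical lattices}

For pair energies $\sum_pf(|p|^2)$ there are many others. A layer of $L$ is the set of its vectors of a given nonzero length. It is strongly eutactic, or a spherical $2$-design, if $\sum pp^{T}$ over the layer is a multiple of the identity. A lattice is critical for the Epstein zeta function at all exponents, or for the theta function at all scales, exactly when all its layers are $2$-designs. This goes back to Delone and Ryshkov \cite{DR}; see also \cite{Coul,Gruber,Morse}. Coulangeon and Lazzarini \cite{CL} showed that such lattices are critical for the height of flat tori, and classified them for $d\leq6$.

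The design property can be forced by modular forms, with no help from symmetry \cite{Venkov}. This is how Heimendahl et al.\ \cite{HMTVZ} show that all even unimodular lattices of dimension $24$ are critical in the Gaussian core model. Modular lattices are treated in \cite{JVZ}.

Theorem 1.4 of \cite{Bet} states that the same criterion describes the volume-stationary lattices of $\F_\mu^\alpha$, in every dimension and for every radial $\mu$. As far as we know, it is the only characterization in the literature. The argument given there concerns necessity only, and it treats as a nonzero constant a factor that tends to zero as $\alpha\to0$. We shall not rely on it.

\subsection{Characterization by the automorphism group}

We write $\lambda(L)$ for the length of the shortest nonzero vectors of $L$, called its minimal vectors. The firing fields $p+B_R$, $p\in L$, are disjoint exactly when $2R<\lambda(L)$. This is the regime reported in experiments \cite[Remark 1.1]{Bet}. Let $\gamma_d=\max_{L\in\mathcal L_d(1)}\lambda(L)^2$ be Hermite's constant.

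\begin{defi}[\textbf{Admissible measure}]
A radial measure $\mu$ is admissible of radius $R>0$ if its support is $B_R$ and at least one of the following holds:
\begin{itemize}
\item[\textnormal{(H1)}] the measure has a density on $B_R$ that extends real analytically to a neighbourhood of $B_R$;
\item[\textnormal{(H2)}] the number $R$ is transcendental.
\end{itemize}
\end{defi}

In particular, $\sigma_R$ and truncated Gaussians are admissible for every $R$. Under (H2) no regularity is required.

\begin{thm}[\textbf{Stationarity forces symmetry}]\label{thm:main}
Let $\mu$ be admissible of radius $R$ and let $L\in\mathcal L_d(1)$. Assume that $2R<\lambda(L)$ or that $4R^2\gamma_d<1$. Then $L$ is volume-stationary for $\mu$ if and only if $L$ is irreducible.
\end{thm}

The second alternative does not involve $L$, so it gives a classification on all of $\mathcal L_d(1)$. It holds for $R\leq0.46$ when $d=2$ and for $R\leq0.44$ when $d=3$, which includes the experimental value $R=0.16$ used in \cite{Bet}. In these dimensions the irreducible lattices are the square, triangular, simple cubic, FCC and BCC lattices. Under our hypotheses, the list given in \cite{Bet} for $d\in\{2,3\}$ is therefore correct. So is the necessity of the design condition in every dimension, because the layers of an irreducible lattice are $2$-designs.

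For firing fields of arbitrary size we obtain the following.

\begin{cor}[\textbf{Overlapping fields}]\label{cor:overlap}
Let $L\in\mathcal L_d(1)$. If $L$ is irreducible, it is volume-stationary for every radial $\mu$. If $L$ is reducible, the radii $R$ for which it is volume-stationary for $\sigma_R$ form a locally finite, possibly empty, subset of $[\lambda(L)/2,\infty)$.
\end{cor}

\subsection{Counterexamples to the design criterion}

Recall that a layer is a $t$-design if every homogeneous harmonic polynomial of degree $1,\dots,t$ sums to zero on it. The lattices below are known. What is new is that they are not volume-stationary.

\begin{thm}[\textbf{Designs are not sufficient}]\label{thm:ex}
Let $\mu$ be admissible of radius $R<1/\sqrt2$. Each of the following lattices has only strongly eutactic layers, but is critical for $\F_\mu^\alpha$ for at most a discrete set of $\alpha\in(0,\infty)$:
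\begin{enumerate}
\item the unimodular lattices of dimensions $17$ and $19$ with root systems $A_{11}E_6$ and $A_7^2D_5$;
\item the eight Niemeier lattices whose root system has two non-isomorphic components;
\item the lattices $D_{16}^+\oplus E_8^k$, $k\geq1$;
\item Bacher's even unimodular lattice of dimension $32$ with automorphism group $\{\pm1\}$, whose layers are all $7$-designs, and Nebe's lattice $P_{48m}$, whose layers are all $11$-designs.
\end{enumerate}
\end{thm}

\subsection{Method and open problems}

A pair energy involves lattice vectors one at a time. In $\F_\mu^\alpha$ we divide by a theta function, and this brings in tuples $(p_1,\dots,p_k)$ of every length. Radial integration sorts them only by $\sum|p_i|^2$ and $|\sum p_i|^2$. However, when a long tuple is dominated by one vector, these two numbers determine the inner product of that vector with the sum of the others. We iterate this observation until we obtain a sum over generating families with a prescribed Gram matrix. Such families differ by automorphisms, so their contributions to an invariant quantity cannot cancel one another.

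The first step extracts coefficients at a smooth pole, a standard device of analytic combinatorics \cite{PW}. The later steps resemble recovering the steps of a random walk from the law of its distance to the origin; for the related problem with return probabilities, see \cite{Larsen,BGM}. Classical facts on theta divisors show that the iteration reaches a generating family.

Several questions remain. We do not know whether (H1) and (H2) can both be dropped, or whether exceptional radii actually occur in Corollary \ref{cor:overlap}. Nor have we determined the least dimension in which the design criterion fails. It lies between $4$ and $17$.

\medskip

\textbf{Plan of the paper.} Section \ref{sec:var} turns stationarity into a family of finite linear relations. Section \ref{sec:zero} attaches a zero of the theta series to each minimal vector. In Section \ref{sec:rigid} we use these zeros to solve the relations, and we prove Theorem \ref{thm:main} and Corollary \ref{cor:overlap}. The examples are checked in Section \ref{sec:ex}.

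\section{First variation of $\F_\mu^\alpha$ and arithmetic relations}\label{sec:var}

For a symmetric matrix $H$ we write $H(p,q)=p\cdot Hq$ and $H[p]=H(p,p)$, and we set
$$
\partial_H\F=\frac{d}{dt}\F_\mu^\alpha(e^{tH/2}L)\Big|_{t=0}.
$$
Since $\mu$ is radial, $L$ is critical if and only if $\partial_H\F=0$ for all traceless $H$. The theta function is positive and analytic, so $\partial_H\F$ is real analytic in $\alpha>0$. A volume-stationary lattice is thus critical for every $\alpha$.

The easy direction is an instance of symmetric criticality \cite{Palais}.

\begin{lem}[\textbf{Symmetry is sufficient}]\label{lem:easy}
An irreducible lattice is critical for all $\alpha$ and all radial $\mu$.
\end{lem}
\begin{proof}
Write $\partial_H\F=\tr(MH)$ for traceless $H$, with $M$ symmetric and traceless. Then $M$ commutes with $\Aut(L)$, so its eigenspaces are invariant. Hence $M$ is scalar, and therefore zero.
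\end{proof}

\begin{lem}[\textbf{Stationary lattices have no very short vector}]\label{lem:short}
If $\mu$ has support $B_R$ and $L\in\mathcal L_d(1)$ is volume-stationary, then $\lambda(L)\geq\gamma_d^{-1/2}$.
\end{lem}
\begin{proof}
Let $S^*$ be the set of minimal vectors of the dual lattice $L^*$, and let $m^*=\lambda(L^*)^2$. Suppose that $S^*$ spans a proper subspace. Choose a traceless symmetric $H$ that is the identity on this subspace, and put $f(y)=\sum_{q\in S^*}e^{2\pi iq\cdot y}$. By Poisson summation,
$\theta_{L+y}(\alpha)=\alpha^{-d/2}\sum_{q\in L^*}e^{-\pi|q|^2/\alpha}e^{2\pi iq\cdot y}$.
The deformation multiplies the vectors of $S^*$ by $e^{-t/2}$. Hence, as $\alpha\to0$,
$$
\partial_H\F=\alpha^{-d/2}e^{-2\pi m^*/\alpha}\Big(\frac{\pi m^*}{2\alpha}\int|\nabla f|^2d\mu+O(1)\Big).
$$
The integral is positive, which contradicts stationarity. So $S^*$ spans $\R^d$. Every $p\in L\setminus\{0\}$ then satisfies $|p\cdot q|\geq1$ for some $q\in S^*$, and $|q|\leq\sqrt{\gamma_d}$.
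\end{proof}

For the rest of this section, $\mu$ is admissible, $L$ is volume-stationary and $2R<\lambda:=\lambda(L)$. We denote by $S$ the set of minimal vectors of $L$.

\subsection{Expansion for narrow tuning curves}

Consider the formal series and the formal gradient
$$
Z=\sum_{p\in L}x^{|p|^2}z^p,\qquad Dz^p=p\,z^p,
$$
and write $|DZ|^2=DZ\cdot DZ$. A \emph{tuple} is a sequence $(p_1,\dots,p_k)$ of $k\geq2$ nonzero vectors of $L$. We associate to it
$$
E=\sum_i|p_i|^2,\qquad q=\sum_ip_i,\qquad n=|q|^2.
$$
The geometric series for $1/Z$ gives
\begin{equation}\label{eq:geom}
\frac{|DZ|^2}{Z}=\sum_{\text{tuples}}(-1)^k(p_1\cdot p_2)\,x^Ez^q.
\end{equation}
Put $\beta=\pi\alpha$, $x=e^{-\beta}$ and $z^p=e^{2\beta p\cdot y}$. Then $\theta_{L+y}(\alpha)=e^{-\beta|y|^2}Z$, and
\begin{equation}\label{eq:Q}
\beta^{-2}\Big|\nabla_y\sqrt{\theta_{L+y}(\alpha)}\Big|^2
=e^{-\beta|y|^2}\frac{|DZ|^2}{Z}+\sum_{p\in L}(|y|^2-2p\cdot y)e^{-\beta|y-p|^2}.
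\end{equation}
For $y\in B_R$, every tuple satisfies $E-2q\cdot y\geq\delta E$, where $\delta=1-2R/\lambda>0$. Take $\beta$ so large that $\sum_{p\neq0}e^{-\beta\delta|p|^2/2}<1$. Then \eqref{eq:geom} converges absolutely, even with polynomial weights in $E$, uniformly for $y\in B_R$ and for lattices near $L$. We may therefore integrate and differentiate term by term.

Summing over the finitely many tuples with given $(E,n)$, define
\begin{gather*}
a_{E,n}=\sum(-1)^kH(p_1,p_2),\qquad b_{E,n}=\sum(-1)^k(p_1\cdot p_2)\sum_iH[p_i],\\
c_{E,n}=\sum(-1)^k(p_1\cdot p_2)H[q].
\end{gather*}
Let $h_{E,n}=\sum_{|p|^2=n}H[p]$ if $E=n$, and $h_{E,n}=0$ otherwise. Put $\phi_n(y)=|y|^2-2\sqrt n\,y_1$ and $\eta_n(y)=y_1/\sqrt n$, with $\eta_0=0$. In each integral we rotate $q$ (or $p$) onto the first axis. Along the deformation, $E$, $n$ and $\phi_n$ have derivatives $\sum H[p_i]$, $H[q]$ and $-H[q]\eta_n$. So \eqref{eq:Q} gives, for traceless $H$ and large $\beta$,
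\begin{equation}\label{eq:var}
0=\beta^{-3}\partial_H\F=\sum_{(E,n),\,E>0}\int\big(P_{E,n}+\beta^{-1}\tilde P_{E,n}\big)e^{-\beta(E+\phi_n)}d\mu,
\end{equation}
where, omitting the indices $E,n$,
$$
P=c\,\eta_n-b+h\,\phi_n(\eta_n-1),\qquad \tilde P=a-h\,\eta_n.
$$

The minimum of $E+\phi_n$ on $B_R$ is
$$
s_{E,n}=E+R^2-2R\sqrt n\quad(n>0),\qquad s_{E,0}=E.
$$
It is attained only at $y_*=Re_1$ in the first case and only at $y_*=0$ in the second. We call $s_{E,n}$ the exponent of the pair. Since $s_{E,n}\geq\delta E$, only finitely many pairs have exponent below a given bound. We shall use two facts as $\beta\to\infty$.
\begin{itemize}
\item[(L1)] The terms of \eqref{eq:var} with exponent at least $s$ add up to $O(e^{-\beta s})$. This follows from absolute convergence.
\item[(L2)] We have $M_{E,n}:=\int e^{-\beta(E+\phi_n)}d\mu=e^{-\beta(s_{E,n}+o(1))}$, and the $(E,n)$ term of \eqref{eq:var} equals $(P_{E,n}(y_*)+o(1))M_{E,n}$. This holds because $y_*$ lies in the support of $\mu$.
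\end{itemize}

\subsection{Integrality and the relations}

\begin{lem}[\textbf{Integrality}]\label{lem:int}
The set $S$ spans $\R^d$, and a dilate of $L$ by some algebraic factor is integral, that is, has only integer inner products.
\end{lem}
\begin{proof}
The function $\psi(r)=r^2-2Rr$ is positive and increasing on $[\lambda,\infty)$. A single vector $p\ne0$ has exponent $R^2+\psi(|p|)$. A tuple has exponent at least $R^2+2\psi(\lambda)$ if $q\neq0$, and at least $2\lambda^2$ if $q=0$. So the least exponent, $(\lambda-R)^2$, comes only from the single minimal vectors. By (L1) and (L2),
$$
(R^2-2R\lambda)(R/\lambda-1)\sum_{v\in S}H[v]=0
$$
for every traceless $H$. Hence $\sum_{v\in S}vv^T=CI$ with $C>0$, and $S$ spans $\R^d$.

The rest is classical. For $q\in L^*$ we have $Cq=\sum_v(v\cdot q)v\in L$, so $CL^*$ has finite index in $L$, and some dilate of $L$ is integral. The $2d$-th power of the dilation factor is a Gram determinant, hence an integer.
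\end{proof}

By \eqref{eq:scale} we may dilate $L$ and $\mu$ by this factor. This preserves admissibility, the inequality $2R<\lambda$ and stationarity at fixed covolume. \emph{From now until the end of Section \ref{sec:relations}, $L$ is integral.}

\begin{prop}[\textbf{Arithmetic relations}]\label{prop:rel}
Let $H$ be traceless and rational-valued on $L\times L$. There is $\ell_0$ such that
\begin{equation}\label{eq:rel}
c_{E,n}=0\quad\text{whenever $E\neq n$ and some prime $\ell>\ell_0$ divides $n$ exactly once.}
\end{equation}
\end{prop}
\begin{proof}
The numbers $E,n$ are integers and $a,b,c,h$ are rational.

Assume (H2). Then the exponents are pairwise distinct. Suppose that $(a,b,c,h)\neq0$ for some pair, and take such a pair with least exponent. By (L1) and (L2), $P(y_*)=0$. If $n>0$, this is a polynomial equation for $R$ with algebraic coefficients. Its coefficients of $R^3$, $R$ and $1$ give successively $h=0$, $c=0$ and $b=0$. If $n=0$, then $c=h=0$ by definition, and again $b=0$. The term now equals $aM_{E,n}/\beta$, and (L1) and (L2) force $a=0$. This is a contradiction, so every $c_{E,n}$ vanishes.

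Assume (H1). The $(E,n)$ term of \eqref{eq:var} is the Laplace transform of
$$
f_{E,n}(s)=\frac{d}{ds}\int_{\{E+\phi_n\leq s\}}P_{E,n}\,d\mu+\int_{\{E+\phi_n\leq s\}}\tilde P_{E,n}\,d\mu .
$$
The sum $\sum f_{E,n}$ is locally finite, and it vanishes almost everywhere by uniqueness of Laplace transforms.

Each $f_{E,n}$ vanishes for $s<s_{E,n}$. It is real analytic except at the two endpoints of the range of $E+\phi_n$ on $B_R$. These are $E+R^2\pm2R\sqrt n$ for $n>0$, and $E$, $E+R^2$ for $n=0$. To see the analyticity, use polar coordinates about $\sqrt n\,e_1$. If $n>0$, this point lies outside $B_R$. The sphere of radius $r\in(\sqrt n-R,\sqrt n+R)$ about it meets $B_R$ in a cap of angular radius $\arccos\frac{n+r^2-R^2}{2r\sqrt n}$, which is analytic in $r$. If $n=0$, one integrates over whole spheres.

Suppose that $\sqrt n\notin\Q(R)$. We claim that $s_{E,n}$ is not an endpoint for any other pair $(E',n')$. The equality $s_{E,n}=E'$ would put $\sqrt n$ in $\Q(R)$. The equality $s_{E,n}=E'+R^2\pm2R\sqrt{n'}$ gives $n'=(u-\sqrt n)^2$ with $u=(E-E')/(2R)$. If $u\neq0$, this again puts $\sqrt n$ in $\Q(R)$, and if $u=0$ the two pairs coincide. This proves the claim.

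Near $s_{E,n}$, the function $f_{E,n}$ therefore agrees almost everywhere with an analytic function. It vanishes on the left of $s_{E,n}$, so it vanishes in a neighbourhood of that point. Its Laplace transform is then exponentially smaller than $M_{E,n}$, and (L2) gives $P(y_*)=0$. For $E\neq n$ this reads $cR=b\sqrt n$, whence $b=c=0$.

Finally, $\Q(R)$ has only finitely many quadratic subfields. So $\sqrt n\notin\Q(R)$ as soon as a large enough prime divides $n$ exactly once.
\end{proof}

By \eqref{eq:geom}, $c_{E,n}$ is the sum of the coefficients of the monomials $x^Ez^q$ with $|q|^2=n$ in
\begin{equation}\label{eq:G}
G=H[D]\Big(\frac{|DZ|^2}{Z}\Big)=\frac{\mathcal N}{Z^3},\qquad
\mathcal N\equiv2\,|DZ|^2\,H[DZ]\pmod Z .
\end{equation}
Here $H[D]$ multiplies $z^q$ by $H[q]$, and $H[DZ]$ is the quadratic form evaluated at the vector $DZ$. The numerator $\mathcal N$ is a polynomial in $Z$ and its derivatives, and the congruence holds between such polynomials.

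\section{The zero of the theta series attached to a minimal vector}\label{sec:zero}

Let $m=\lambda^2\in\Z$ and $\omega=e^{i\pi/m}$. Fix $v\in S$, let $\pr$ be the orthogonal projection onto $v^\perp$, and let $\A_v=\C[\pr L]$ be the group algebra with basis $(z^w)_{w\in\pr L}$. Denote by $f\mapsto f^v$ the substitution
$$
x^Ez^q\longmapsto x^{E-q\cdot v}\,\zeta^{q\cdot v}\,z^{\pr q}.
$$
For $p\in L$ we have $|p|^2-p\cdot v\geq0$, with equality only for $p\in\{0,v\}$. The substitution therefore maps series in the monomials $x^{|p|^2}z^p$ homomorphically into $\A_v((\zeta))[[x]]$, and
$$
Z^v=1+\zeta^m+O(x)\in\A_v[\zeta^{\pm1}][[x]].
$$
By Hensel's lemma, $Z^v$ has a unique zero $\zeta=\xi_v\in\omega+x\A_v[[x]]$. Define $\eps_v\in x\A_v[[x]]$ by
$$
\xi_v^{-1}=\omega^{-1}(1+\eps_v).
$$
A \emph{term} of a series is a summand $\kappa x^\Delta z^w$ of its monomial expansion with $\kappa\neq0$. We call $\Delta$ its degree and $w$ its vector.

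A lattice is the orthogonal sum of uniquely determined indecomposable sublattices, its components \cite{Kneser}. The minimal vector $v$ lies in one of them, which we call $\Gamma_v$. Write $L=\Gamma_v\oplus\Gamma_v'$ and, correspondingly, $Z=Z_1Z_2$. Put $\mathcal B_v=\C[\pr\Gamma_v][[x]]$. The factor $Z_2^v=Z_2=1+O(x)$ does not involve $\zeta$. Hence $\xi_v$ is a zero of $Z_1^v$, and $\eps_v\in\mathcal B_v$.

\begin{lem}[\textbf{Terms of $\eps_v$}]\label{lem:terms}\leavevmode
\begin{enumerate}
\item If $\Gamma_v=\Z v$, then $\eps_v=0$. If $\eps_v\neq0$, its terms of least degree have nonzero vectors.
\item If $\kappa x^\Delta z^w$ is a term of $\eps_v$, then
$$
\{p\in\Gamma_v:\pr p=w\}=\{w+\tfrac jm\,v:\ j\in\Z,\ \omega^j\in\kappa\R\}.
$$
\end{enumerate}
\end{lem}
\begin{proof}
The part of $Z_1^v(\omega)$ with vector $0$ is $\sum_{j\in\Z}(-1)^jx^{m(j^2-j)}$, which vanishes by the symmetry $j\leftrightarrow1-j$. Taylor's formula gives
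$0=Z_1^v(\omega)+(\xi_v-\omega)(m\omega^{m-1}+O(x))$.
This proves the first point.

The elements $\omega^{p\cdot v}z^{\pr p}$, $p\in\Gamma_v$, span a real subalgebra of $\A_v$. Replacing $p$ by $p+v$ only changes their sign. The coefficients of $Z_1^v(\omega\zeta)$ lie in this subalgebra. By Hensel's lemma, so do those of $\xi_v/\omega$, and hence those of $\eps_v$. Thus $\kappa\in\omega^{p\cdot v}\R$ when $\pr p=w$. The second point follows, because the fibre over $w$ is $p+\Z v$ and $\omega^j$ is real exactly when $m$ divides $j$.
\end{proof}

\begin{prop}[\textbf{The zero determines the component}]\label{prop:zero}
Assume that $\Gamma_v$ has rank at least $2$, and let $V$ be its real span.
\begin{enumerate}
\item The vectors of the terms of $\eps_v$ generate the group $\pr\Gamma_v$. In particular $\eps_v\neq0$.
\item If $H[DZ_1]^v$ vanishes at $\zeta=\xi_v$, then $H$ vanishes on $V\times V$.
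\end{enumerate}
\end{prop}

We use three classical facts about a principally polarized complex abelian variety $(X,\Theta)$; see \cite[Chapter 4, in particular Sections 4.3 and 4.4]{BL}.
\begin{itemize}
\item[(T1)] If $\Theta$ is reducible, then $(X,\Theta)$ is a product of principally polarized abelian varieties of positive dimension.
\item[(T2)] If $b\in X$ and $\Theta+b=\Theta$, then $b=0$.
\item[(T3)] If $\Theta$ is irreducible, its Gauss map to $\mathbb P^{\dim X-1}$ is dominant.
\end{itemize}

\begin{proof}
Write $\Gamma=\Gamma_v$ and let $\Gamma^*$ be its dual in $V$. Substitute $z^w=e^{2\pi iw\cdot u}$, where $u$ lies in the tube
$T=\{u\in(V\cap v^\perp)\otimes\C:|\operatorname{Im}u|<1\}$.
Near $\zeta=\omega$, the estimate $Z_1^v=1+\zeta^m+O(x)$ is uniform on $T$. By Rouch\'e's theorem, for small $|x|$ there is a unique zero $\xi(x,u)$ near $\omega$, and it is simple. It is holomorphic in $(x,u)$, and its Taylor series in $x$ is $\xi_v$.

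Fix such a value $x=e^{\pi i\tau}$ with $\tau\in i\R_{>0}$ transcendental. The function
$$
\vartheta(u)=\sum_{p\in\Gamma}e^{\pi i\tau|p|^2+2\pi ip\cdot u},\qquad u\in V\otimes\C,
$$
is a Riemann theta function. Its divisor $\Theta$ defines a principal polarization of $X=(V\otimes\C)/(\Gamma^*+\tau\Gamma)$, with Hermitian form $u\cdot\overline{u'}/\operatorname{Im}\tau$. For $u\in T$, define $s(u)$ by $xe^{2\pi is(u)}=\xi(x,u)$, using a fixed branch of the logarithm near $\omega$. Then
$$
\mathcal M=\{u+s(u)v:u\in T\}
$$
is a nonempty open subset of the smooth part of $\{\vartheta=0\}$.

We claim that $\Theta$ is irreducible. If not, (T1) gives a complex linear projection $e\neq0,I$ that is self-adjoint and preserves $\Gamma^*+\tau\Gamma$. Since $\Gamma$ is integral, the matrices of $e$ and $\tau e$ in a basis of $\Gamma$ have entries in $\Q+\Q\tau$. As $\tau$ is transcendental, $e$ is rational. So $e$ is an orthogonal projection of $V$, and it preserves $(\Gamma^*+\tau\Gamma)\cap\tau V=\tau\Gamma$. This contradicts the indecomposability of $\Gamma$.

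Suppose that the vectors of $\eps_v$ generate a proper subgroup of $\pr\Gamma$. Then some $b\in V\cap v^\perp$ has integer inner product with all of them, and yet $b\notin\Gamma^*$. We get $s(u+b)=s(u)$, so $\mathcal M+b=\mathcal M$. By irreducibility, $\Theta+b=\Theta$. Since $b$ is real, (T2) gives $b\in\Gamma^*$. This contradiction proves the first point.

Under the assumption of the second point, $H[\nabla\vartheta]$ vanishes on $\mathcal M$, and hence on $\Theta$. By (T3), the image of the Gauss map lies in no quadric. So $H$ vanishes on $V\times V$.
\end{proof}

We now express the coefficients of $G^v$ through this zero. Summands containing a binomial coefficient $\binom Kr$ with $r>K$ are omitted throughout.

\begin{lem}[\textbf{Residue formula}]\label{lem:res}
There are $A_{v,0},A_{v,1},A_{v,2}\in\A_v[[x]]$ with the following properties. Put
$$
W^v_K=\sum_{r=0}^2\binom KrA_{v,r}\,\eps_v^{K-r}\qquad(K\geq0).
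$$
\begin{enumerate}
\item For fixed $\Delta$ and large $N$, the coefficient of $x^\Delta\zeta^N$ in $G^v$ is $\sum_{\chi^m=-1}\chi^{-N}\Pi_\chi(N)$, where the $\Pi_\chi$ are polynomials with coefficients in $\A_v$. Moreover, $\Pi_\omega(N)$ is the coefficient of $x^\Delta$ in $\sum_K\binom NKW_K^v$.
\item The series $A_{v,2}$ is the product of $Z_2\cdot H[DZ_1]^v(\xi_v)$ and a unit of $\mathcal B_v$.
\item If $g\in\Aut(L)$ preserves $H$, the map $z^w\mapsto z^{gw}$ sends $\eps_v$ to $\eps_{gv}$ and $A_{v,r}$ to $A_{gv,r}$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:G}, the coefficient of $x^\Delta$ in $G^v$ is a Laurent polynomial in $\zeta$ divided by a power of $1+\zeta^m$. For large $N$, its coefficient of $\zeta^N$ is minus the sum of its residues against $\zeta^{-N-1}d\zeta$ at the roots $\chi$ of $1+\zeta^m$. This has the stated form.

In $\A_v[[\zeta-\omega,x]]$ we have $Z^v=(\zeta-\xi_v)U$ with $U$ a unit. Take residues at $\omega$ coefficientwise in $x$. Then $(\zeta-\xi_v)^{-j}$ has residue $1$ for $j=1$ and $0$ for $j\geq2$. The contribution of $\omega$ is thus
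$$
-\frac12\,\partial_\zeta^2\big(\zeta^{-N-1}\mathcal N^vU^{-3}\big)\Big|_{\zeta=\xi_v}.
$$
This is $\xi_v^{-N}$ times a polynomial in $N$ of degree at most $2$. It can therefore be written uniquely as
$$
\omega^{-N}\sum_{r=0}^2\binom NrA_{v,r}(1+\eps_v)^{N-r},
$$
which defines the $A_{v,r}$. The first point follows from $\binom Nr\binom{N-r}{K-r}=\binom NK\binom Kr$. The third is clear from the construction.

Comparing the coefficients of $N^2$ gives
$$
A_{v,2}=-(1+\eps_v)^2\,\xi_v^{-3}\,\mathcal N^v(\xi_v)\,U(\xi_v)^{-3}.
$$
At $\zeta=\xi_v$ we have $U=Z_2\,\partial_\zeta Z_1^v$ and $\mathcal N^v=2Z_2^4\,(|DZ_1|^2)^v\,H[DZ_1]^v$. There, $\partial_\zeta Z_1^v=m\omega^{m-1}+O(x)$ and $(|DZ_1|^2)^v=m+O(x)$ are units of $\mathcal B_v$. This proves the second point.
\end{proof}

\section{From the relations to symmetry -- Proof of Theorem \ref{thm:main}}\label{sec:rigid}

\subsection{Sums dominated by one vector}

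\begin{lem}[\textbf{Almost aligned sums}]\label{lem:align}
Let $\rho,C>0$ and let $\mathcal V$ be a finite set of vectors of norm at most $\rho$. There is $C'$ with the following property. If a sum of $K>C'$ elements of $\mathcal V$ has norm at least $K\rho-C$, then all but at most $C'$ of the summands equal a single vector of norm $\rho$.
\end{lem}
\begin{proof}
Let $e$ be a unit vector in the direction of the sum $\sum u_i$. Then $\sum(\rho-u_i\cdot e)\leq C$, and each summand is nonnegative. So for any $\eta>0$, all but at most $C/\eta$ of the $u_i$ satisfy $u_i\cdot e>\rho-\eta$. These also satisfy $|u_i-\rho e|^2<2\rho\eta$. If $\eta$ is small in terms of $\mathcal V$ and $\rho$, they all coincide and have norm $\rho$.
\end{proof}

For $f\in\A_v[[x]]$, let $\langle f\rangle_v(\Delta,\nu)$ be the sum of the coefficients of the monomials $x^\Delta z^w$ with $|w|^2=\nu$.

\begin{lem}[\textbf{First extraction}]\label{lem:first}
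If \eqref{eq:rel} holds, then $\sum_{v\in S}\langle W_K^v\rangle_v(\Delta,\nu)=0$ for all $K$, all $\Delta$ and all $\nu>0$.
\end{lem}
\begin{proof}
We may assume that $\Delta\geq0$ and $m\nu$ are integers, since otherwise no monomial contributes. Fix them, let $N$ be a large integer, and put
$$
E=N+\Delta,\qquad n=N^2/m+\nu.
$$
A tuple with these values satisfies $\sum_i(|p_i|^2/\sqrt m-|p_i|)\leq\Delta/\sqrt m$. Its non-minimal vectors therefore have bounded total squared length. There remain $N/m+O(1)$ minimal vectors, whose sum has norm at least $N/\sqrt m-O(1)$. By Lemma \ref{lem:align}, $q=(N/m)v+O(1)$ for some $v\in S$.

Write $q\cdot v=N+j$, so that $mn=(N+j)^2+m|\pr q|^2$. Since $j$ and $\pr q$ are bounded, for large $N$ this forces $j=0$ and $|\pr q|^2=\nu$. Conversely, these two conditions imply $|q|^2=n$, and for large $N$ they hold for at most one $v$. Hence $c_{E,n}$ is the sum, over $v\in S$ and $|w|^2=\nu$, of the coefficients of $x^\Delta\zeta^Nz^w$ in $G^v$. (Both sides are zero if $n\notin\Z$.) By Lemma \ref{lem:res},
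\begin{equation}\label{eq:quasi}
c_{E,n}=\sum_{\chi^m=-1}\chi^{-N}\pi_\chi(N),\qquad
\pi_\omega(N)=\sum_{K\leq\Delta+2}\binom NK\sum_{v\in S}\langle W_K^v\rangle_v(\Delta,\nu),
\end{equation}
where the $\pi_\chi$ are complex polynomials.

Choose a prime $\ell>\ell_0$ not dividing $2m^2\nu$ such that $-m\nu$ is a square modulo $\ell$. There is a residue class of $N$ modulo $\ell^2$ on which $\ell$ divides $N^2+m\nu$ exactly once. For large $N$ in this class, $E\neq n$, and $c_{E,n}=0$ by \eqref{eq:rel}. This class meets each class modulo $2m$ infinitely often, and on a class modulo $2m$ the first sum in \eqref{eq:quasi} is a polynomial in $N$. That sum therefore vanishes identically. So every $\pi_\chi$ is zero, and the lemma follows from $\pi_\omega=0$.
\end{proof}

\subsection{Flags}

A \emph{flag} of length $j\geq0$ is a sequence $F=(v;t_1,\dots,t_j)$, where $v\in S$ and the $t_i=\kappa_ix^{\Delta_i}z^{w_i}$ are distinct terms of $\eps_v$. Its \emph{type} consists of the numbers $\kappa_i$, $\Delta_i$ and $w_i\cdot w_{i'}$, for $1\leq i,i'\leq j$. Put
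$$
\eps_F=\eps_v-t_1-\dots-t_j,\qquad W_K^F=\sum_{r=0}^2\binom KrA_{v,r}\,\eps_F^{K-r}.
$$
The \emph{label} of a monomial $x^\Delta z^w$ is $(\Delta;w\cdot w_1,\dots,w\cdot w_j;|w|^2)$. For $f\in\A_v((x))$, let $\langle f\rangle_F$ be the function that assigns to each label the sum of the coefficients of $f$ with that label. For $j=0$ this agrees with the earlier notation.

A nonempty finite set $\mathscr X$ of flags of the same type is \emph{balanced} if
\begin{equation}\label{eq:bal}
\sum_{F\in\mathscr X}\langle W_K^F\rangle_F=0
\end{equation}
for every $K\geq0$.

\begin{lem}[\textbf{Extension of flags}]\label{lem:flag}
Let $\mathscr X$ be a finite set of flags of the same type, not all with $\eps_F=0$. Let $\Delta_*$ be the least degree of a term of any $\eps_F$, $F\in\mathscr X$. Let $\rho$ be the largest norm of the vector of such a term of degree $\Delta_*$, and fix a pair $(F_*,t_*)$ attaining both values. Let $\mathscr X'$ be the set of extended flags $(F,t)$, $F\in\mathscr X$, of the same type as $(F_*,t_*)$.

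If \eqref{eq:bal} holds for all large $K$, then $\mathscr X'$ is balanced. If $\rho>0$, it is enough to assume this at labels with positive last entry.
\end{lem}
\begin{proof}
Let $j$ be the length of the flags in $\mathscr X$. Let $g_1,\dots,g_j$ be the inner products of the vector of $t_*$ with the vectors of $F_*$. Fix an arbitrary label $\Lambda=(\Delta;l_1,\dots,l_{j+1};\nu)$ for flags of length $j+1$. We evaluate \eqref{eq:bal} at
$$
\Lambda_K=\big(K\Delta_*+\Delta;\ Kg_1+l_1,\dots,Kg_j+l_j;\ K^2\rho^2+2Kl_{j+1}+\nu\big)
$$
for large $K$. If $\rho>0$, the last entry is positive. All bounds below may depend on $\Lambda$, but not on $K$.

\emph{Step 1. One term dominates.} Expand $W_K^F$ into products of a term of $A_{v,r}$ and $K-r$ terms of $\eps_F$, and consider a product with label $\Lambda_K$. The degree of the term of $A_{v,r}$, plus the total excess of the other degrees over $\Delta_*$, equals $\Delta+r\Delta_*$. So all factors come from a fixed finite set, and all but boundedly many have degree $\Delta_*$. If $\rho>0$, the vectors of the latter have a sum of norm at least $K\rho-O(1)$, and Lemma \ref{lem:align} applies. If $\rho=0$, then $\eps_F$ has at most one term of degree $\Delta_*$.

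In both cases there is a bound $J_0$ such that at least $K-J_0$ of the factors from $\eps_F$ equal one term $t$, of degree $\Delta_*$ and with vector of norm $\rho$. We may take $J_0$ as large as we like, and $t$ is unique once $K>2J_0$. The binomial theorem gives
$$
W_K^F=\sum_J\binom KJ\,t^{K-J}\,W_J^{(F,t)},
$$
where the summand $J$ collects the products that use $t$ exactly $K-J$ times. Therefore
\begin{equation}\label{eq:dom}
\sum_{(F,t)}\ \sum_{J\leq J_0}\binom KJ\big\langle t^{K-J}W_J^{(F,t)}\big\rangle_F(\Lambda_K)=0,
\end{equation}
where $F\in\mathscr X$ and $t$ runs over the terms of $\eps_F$ of degree $\Delta_*$ with vector of norm $\rho$.

\emph{Step 2. The labels separate.} Write $t=\kappa_t\mathbf t$ with $\mathbf t=x^{\Delta_*}z^{w_t}$, and let $x^{\Delta'}z^w$ be a monomial of $\mathbf t^{-J}W_J^{(F,t)}$. Its product with $\mathbf t^K$ has label $\Lambda_K$ if and only if $\Delta'=\Delta$ and
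$$
Kw_t\cdot w_i+w\cdot w_i=Kg_i+l_i\quad(i\leq j),\qquad 2Kw\cdot w_t+|w|^2=2Kl_{j+1}+\nu.
$$
Only finitely many $w$ occur with $\Delta'=\Delta$ and $J\leq J_0$. For large $K$ we may thus compare coefficients of $K$. The conditions become: $w_t\cdot w_i=g_i$ for all $i\leq j$, and $x^{\Delta'}z^w$ has label $\Lambda$ with respect to $(F,t)$. So \eqref{eq:dom} reads
$$
\sum_{(F,t)}\ \sum_{J\leq J_0}\binom KJ\kappa_t^{K-J}\big\langle\mathbf t^{-J}W_J^{(F,t)}\big\rangle_{(F,t)}(\Lambda)=0,
$$
where $(F,t)$ now runs over the extensions whose type agrees with that of $(F_*,t_*)$, except possibly in $\kappa_t$.

\emph{Step 3. The coefficients separate.} The sequences $K\mapsto\binom KJ\kappa^K$, for distinct pairs $(J,\kappa)$ with $\kappa\neq0$, are linearly independent on every half-line. As $\Lambda$ is arbitrary and $J_0$ is arbitrarily large,
$$
\sum_{(F,t)\in\mathscr X'}\big\langle\mathbf t^{-J}W_J^{(F,t)}\big\rangle_{(F,t)}=0\qquad\text{for all }J\geq0.
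$$
Multiplication by $\mathbf t^J$ acts on labels by a bijection that depends only on the type. Hence $\mathscr X'$ is balanced.
\end{proof}

\subsection{Solving the relations}\label{sec:relations}

\begin{prop}[\textbf{Rigidity}]\label{prop:rigid}
Let $L$ be an integral lattice whose minimal vectors span $\R^d$. Let $H$ be a traceless $\Aut(L)$-invariant symmetric form satisfying \eqref{eq:rel}. Then $H=0$.
\end{prop}
\begin{proof}
Call an $\Aut(L)$-invariant set $S'\subset\{v\in S:\eps_v\neq0\}$ \emph{null} if
$$
\sum_{v\in S'}\langle W_K^v\rangle_v(\Delta,\nu)=0\qquad\text{for all $K\geq3$, all $\Delta$ and all $\nu>0$}.
$$
If $\eps_v=0$, then $W_K^v=0$ for $K\geq3$. By Lemma \ref{lem:first}, the whole set $\{v\in S:\eps_v\neq0\}$ is therefore null. We show that a nonempty null set $S'$ contains a vector $v$ such that $H$ vanishes on $\Gamma_v$ and such that removing the orbit of $v$ leaves a null set.

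\emph{Step 1. A balanced set of generating flags.} By Lemma \ref{lem:terms}, $\Gamma_v$ has rank at least $2$ for $v\in S'$. By Proposition \ref{prop:zero}, there is $\Delta_0$ such that, for each $v\in S'$, the vectors of the terms of $\eps_v$ of degree at most $\Delta_0$ generate $\pr\Gamma_v$.

Regard $S'$ as a set of flags of length $0$ and apply Lemma \ref{lem:flag}. This is allowed because $\rho>0$ by Lemma \ref{lem:terms}, and it produces a balanced set. Apply the lemma again as long as some $\eps_F$ has a term of degree at most $\Delta_0$. Each application adds such a term to every surviving flag, so the process stops. We obtain a balanced set $\mathscr X$ in which the vectors of each flag $(v;t_1,\dots,t_j)$ generate $\pr\Gamma_v$.

\emph{Step 2. All flags of $\mathscr X$ are equivalent.} Let $F=(v;t_1,\dots,t_j)$ and $F'=(v';t_1',\dots,t_j')$ belong to $\mathscr X$. They have the same type, so $v\mapsto v'$, $w_i\mapsto w_i'$ defines a linear isometry $g$ between the spans of $\Gamma_v$ and $\Gamma_{v'}$. By Lemma \ref{lem:terms}, $\Gamma_v$ is generated by $v$ and vectors $w_i+(k_i/m)v$, where $k_i$ is determined modulo $m$ by $\kappa_i$. The same integers $k_i$ work for $F'$. Hence $g\Gamma_v=\Gamma_{v'}$.

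Extend $g$ to an automorphism of $L$: use $g^{-1}$ on $\Gamma_{v'}$ if $\Gamma_{v'}\neq\Gamma_v$, and the identity on all other components. Since $H$ is invariant, Lemma \ref{lem:res} gives $\langle W_K^F\rangle_F=\langle W_K^{F'}\rangle_{F'}$. All summands of \eqref{eq:bal} are thus equal, and each of them is zero.

\emph{Step 3. Consequences for one flag.} Fix $F=(v;t_1,\dots,t_j)\in\mathscr X$. Let $Y$ be a new variable, and define a $\mathcal B_v$-linear map $f\mapsto f^\sharp$ on $\A_v[[x]]$ by
$$
z^{w+p}\longmapsto z^wY^{|p|^2}\qquad(w\in\pr\Gamma_v,\ p\in\Gamma_v').
$$
The vectors of $F$ generate $\pr\Gamma_v$, so the label of $x^\Delta z^{w+p}$ carries exactly the data $(\Delta,w,|p|^2)$. By Step 2,
$$
\sum_{r=0}^2\binom KrA_{v,r}^\sharp\,\eps_F^{K-r}=0\qquad\text{for all }K\geq0.
$$
Taking $K=0,1,2$ gives $A_{v,0}^\sharp=A_{v,1}^\sharp=A_{v,2}^\sharp=0$.

The series $Z_2^\sharp=1+O(x)$ is invertible. So $A_{v,2}^\sharp=0$ and Lemma \ref{lem:res} give $H[DZ_1]^v(\xi_v)=0$. By Proposition \ref{prop:zero}, $H$ vanishes on $\Gamma_v$. Also, $\eps_v\in\mathcal B_v$ gives $(W_K^v)^\sharp=0$, and hence $\langle W_K^v\rangle_v=0$, for all $K$. Both conclusions extend to the orbit of $v$ by invariance. Removing this orbit from $S'$ therefore leaves a null set.

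\emph{Step 4. Conclusion.} By induction, $H$ vanishes on $\Gamma_v$ whenever $\eps_v\neq0$. Since $S$ spans $\R^d$, every component of $L$ is some $\Gamma_v$. So $H$ vanishes on every component of rank at least $2$. Changing the sign on one component is an automorphism, so distinct components are $H$-orthogonal. The components of rank one are generated by minimal vectors, and $\Aut(L)$ permutes them transitively. Hence $H$ is scalar on their span. As $\tr H=0$, we get $H=0$.
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
One direction is Lemma \ref{lem:easy}. Conversely, let $L$ be volume-stationary. If $4R^2\gamma_d<1$, Lemma \ref{lem:short} gives $2R<\lambda(L)$, so this inequality holds in either case. By Lemma \ref{lem:int}, the minimal vectors span $\R^d$, and we may rescale so that $L$ is integral.

Suppose that $L$ is reducible. The traceless part of the orthogonal projection onto a nonzero proper invariant subspace is a nonzero invariant form. In a basis of $L$, invariance and tracelessness are linear equations with rational coefficients. So there is a nonzero traceless invariant form $H$ that is rational on $L\times L$. It satisfies \eqref{eq:rel} by Proposition \ref{prop:rel}, which contradicts Proposition \ref{prop:rigid}.
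\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:overlap}]
The first statement is Lemma \ref{lem:easy}. If $L$ is reducible, Theorem \ref{thm:main} excludes every $R<\lambda(L)/2$. Choose one such radius, together with $\alpha$ and a traceless $H$ for which $\partial_H\F\neq0$. As a function of $R$, this derivative equals $R^d\int_{B_1}f(Ry)\,dy$, with $f$ real analytic on $\R^d$. It is thus real analytic and not identically zero, so its zeros are locally finite.
\end{proof}

\section{The examples -- Proof of Theorem \ref{thm:ex}}\label{sec:ex}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
All the listed lattices are unimodular with $\lambda(L)\geq\sqrt2>2R$. By Theorem \ref{thm:main} and analyticity in $\alpha$, it is enough to check that they are reducible and have the stated design properties. For the latter we follow Venkov's method \cite{Venkov}. If $P$ is a homogeneous harmonic polynomial of even degree $j>0$, then
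$$
f_P(\tau)=\sum_{p\in L}P(p)e^{\pi i\tau|p|^2}
$$
is a modular form of weight $d/2+j$. For even unimodular $L$ it is a cusp form for $SL_2(\Z)$. We must show that $f_P=0$ in the relevant degrees. Odd degrees are automatic because $L=-L$.

\emph{1.} These two lattices appear in \cite[Chapter 16]{CS} and \cite{Elkies}. The span of the component $E_6$, respectively $D_5$, of the root system is invariant, so they are reducible. Their roots span $\R^d$, and all components have the same Coxeter number $h$, equal to $12$ and $8$ respectively. Hence $\sum_r(r\cdot y)^2=2h|y|^2$, the sum being over the roots $r$. For $j=2$, it follows that $f_P$ vanishes to order at least $3$ in $e^{\pi i\tau}$.

Now $f_P^8$ is a modular form of weight $4d+16$ for the group generated by $\tau\mapsto\tau+2$ and $\tau\mapsto-1/\tau$, which has index $3$ in $SL_2(\Z)$. If it were nonzero, the valence formula would bound its order in $e^{\pi i\tau}$ by $d+4\leq23$. Its order is at least $24$, so $f_P=0$.

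\emph{2.} The root systems in question are
$$
D_{16}E_8,\quad A_{17}E_7,\quad D_{10}E_7^2,\quad A_{15}D_9,\quad A_{11}D_7E_6,\quad A_9^2D_6,\quad A_7^2D_5^2,\quad A_5^4D_4;
$$
see \cite[Chapter 16]{CS}. The components of one isomorphism type span a proper invariant subspace. For $j=2$, the form $f_P$ is a cusp form of weight $14$, so it is zero.

\emph{3.} The span of $D_{16}^+$ is invariant, by uniqueness of the components. Let $T(x)=\sum_{p\in E_8}x^{|p|^2}$. Each component $L_i$, of rank $d_i$, is irreducible and has theta series $T^{d_i/8}$. If $H_i$ is the restriction of a symmetric form $H$ to its span, then
$$
\sum_{p\in L_i}H[p]x^{|p|^2}=\frac{\tr H_i}{8}\,\frac{xT'}{T}\,T^{d_i/8}.
$$
Cross terms between components cancel by sign changes. So the sum over $L$ is $\frac18(\tr H)\,xT'\,T^{d/8-1}$, which is zero for traceless $H$.

\emph{4.} If $L$ is even unimodular of minimal norm $m$, then $f_P$ has order at least $m/2$ in $e^{2\pi i\tau}$. It therefore vanishes when $d/2+j<6m$. Bacher's lattice \cite{Bacher} is plainly reducible. It has no roots, since a root would give a reflection. So $m\geq4$, and its layers are $7$-designs.

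The lattice $P_{48m}$ is even unimodular with $m=6$, so its layers are $11$-designs. Its automorphism group has order $1200$ and contains an abelian subgroup of index $16$ \cite{Nebe}. The complex irreducible representations of this group thus have degree at most $16$, and the real ones have degree at most $32$. Hence $P_{48m}$ is reducible.
\end{proof}

\end{document}
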